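\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Coro}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\bz}{\beta^{(0)}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}

\title{\bf Where the Private LASSO Leaks: Exact Coefficient-wise Privacy under Objective Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective perturbation protects the LASSO by adding a random linear term to its loss. We ask where the remaining information about an individual sample is stored: in the coefficients taken one at a time, or in the relations among them.

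For Gaussian designs in the proportional regime, we determine the law of one coefficient for fixed data, and the exact limit of the component-wise on-average KL divergence. Both differ from the message passing predictions of Sakata and Tanzawa, because each coefficient is also masked by the noise assigned to the others.

The difference reverses the predicted behavior at the stability boundary. As the noise approaches its critical level and the generalization error $E$ diverges, the sum of all $p$ single-coefficient leakages tends to zero like $1/E$, with an explicit constant. In the same limit, a fraction $\gamma<1$ of the coefficients leaks at least $\gamma^2/(2(1-\gamma))$, and the whole vector leaks at least a constant times $E$. Near instability, the coefficients thus resemble shares of a secret.
\end{abstract}

\section{Introduction}

Objective perturbation \cite{CMS,KST} is an attractive way to privatize a sparse regression, since the released estimator keeps its zeros. Sakata and Tanzawa \cite{ST} studied it for the LASSO when the numbers of samples and parameters are proportional. Their privacy criterion is the on-average KL divergence (OnAveKL) \cite{WLF} between the releases under two neighboring datasets. As approximate message passing (AMP) describes only marginals, they replace it by the sum of the KL divergences of the $p$ marginals, called cwOnAveKL. They find that this sum first decreases with the noise and then rises together with the generalization error, as the estimator loses stability.

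The two criteria describe different observers. One sees the entire vector. The other sees a single coefficient, as does the reader of a study that reports one effect adjusted for many covariates. We therefore ask: \emph{is the leakage of the private LASSO carried by its individual coefficients, or by the relations among them?}

Near the stability boundary, it is carried entirely by the relations. To prove this, we compute cwOnAveKL exactly. This requires more than the usual scalar description of the LASSO. Each marginal divergence is of order $1/p$, so the difference between two marginal densities, for fixed data, has to be found to precision $o(p^{-1/2})$.

\subsection{Related Works}

\paragraph{Privacy in the proportional regime.}
The closest works are \cite{ST} and its extension to heterogeneous covariates \cite{TS}. Both evaluate cwOnAveKL by non-rigorous AMP arguments, in which the field acting on a coefficient is held fixed as the privacy noise varies. Dwork, Tankala and Zhang \cite{DTZ} prove exact error formulas for objective perturbation in ridge-regularized robust and logistic regression, and pair them with worst-case privacy bounds for the whole vector. To our knowledge, no exact limit has been proved for the leakage of a single coefficient.

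\paragraph{Data-dependent privacy measures.}
Redberg and Wang \cite{RW} express the per-instance loss of objective perturbation through the joint density of a smooth estimator. The joint density of the randomized LASSO is given in \cite{Tian}. We need its marginals, which are integrals in $p-1$ dimensions. The use of Fisher information to measure the privacy gained by censoring a Gaussian appears in \cite{Hu}, and that of overfitting to detect membership in \cite{Yeom}.

\paragraph{Randomized estimators for fixed data.}
The separation of a cavity field into a part fixed by the data and a part that varies with the randomization goes back to replica analyses of the bootstrap \cite{MO}. Obuchi and Kabashima \cite{OK} developed it, non-rigorously, for the resampled LASSO. Rigorous overlap equations for subsampled estimators are given in \cite{Kor}. Our Theorem~\ref{thm:marginal} is a rigorous counterpart of this picture for objective noise. Those works do not treat the response of the marginals to one sample, which is our main subject.

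\paragraph{High-dimensional analysis of the LASSO.}
The proofs use the description of the residual as a projection \cite{TT}, leave-one-out arguments \cite{EK}, Gaussian comparison \cite{TOH}, the absorption of one column into the observation noise \cite{CMW}, and second-order Stein estimates of the model size \cite{BZ}. For the ordinary LASSO, the link between bounded error and a model size bounded away from $n$ is proved in \cite{Bel}.

\subsection{Our contribution}

\begin{itemize}
\item \textbf{Law of one coefficient for fixed data.} It converges in total variation to a soft-thresholded Gaussian, whose variance strictly exceeds that supplied by the coefficient's own noise (Theorem~\ref{thm:marginal}).
\item \textbf{Exact component-wise leakage.} We obtain the limit of cwOnAveKL throughout the stable region, for the actual minimizer and without an added ridge penalty (Theorem~\ref{thm:main}).
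\item \textbf{Reversal at the stability boundary.} The limit vanishes there, in inverse proportion to the generalization error (Corollary~\ref{cor:boundary}).
\item \textbf{Leakage of groups.} Every positive fraction of the coefficients continues to leak at the boundary, and the leakage of the whole vector diverges (Theorem~\ref{thm:fraction}).
\end{itemize}

\section{Problem setting}

\subsection{Private LASSO via Objective Perturbation}

Given $\D=(X,y)$ with $y=X\bz+\xi\in\mathbb R^n$, and a fixed $\lambda>0$, the estimator is
\begin{equation}\label{eq:lasso}
\hb(\D,\eta)=\mathop{\rm argmin}_{\beta\in\mathbb R^p}\Big\{\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1+\eta^\top\beta\Big\}.
\end{equation}
For $p>n$ the objective is unbounded below with positive probability, so a convention is needed. The $i$-th coefficient is reported as a failure symbol $\perp$ if there is no minimizer or if $|\hb_i|>p$. In the region that we study, failures are rarer than any power of $1/p$.

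\paragraph{Setting D (Data model).}
We let $p\to\infty$ with $n/p\to\alpha\in(0,\infty)$. The entries of $X$ are i.i.d.\ $\mathcal N(0,1/p)$, those of $\xi$ are i.i.d.\ $\mathcal N(0,\sigma_\xi^2)$ with $\sigma_\xi>0$, and those of $\bz$ are i.i.d.\ copies of a sub-Gaussian variable $B$. The three are independent. This includes the Bernoulli--Gaussian signal of \cite{ST}.

\paragraph{Setting P (Privacy noise model).}
The vector $\eta\sim\mathcal N(0,\sigma_\eta^2I)$, with $\sigma_\eta>0$, is independent of everything else.

\subsection{Evaluation Criteria: Accuracy and Privacy}

Accuracy is measured by the generalization error $\sigma_\xi^2+\|\hb-\bz\|^2/p$. For privacy, let $\D'$ be $\D$ with one sample replaced by a fresh one from the same model. For $\A\subset\{1,\dots,p\}$, let $\PP_\A(\cdot|\D)$ be the law, over $\eta$ alone, of the reported coefficients with indices in $\A$. The criterion of \cite{ST} is
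\begin{equation}
\mathrm{cwOnAveKL}=\sum_{i=1}^p\E\,\KL\big(\PP_{\{i\}}(\cdot|\D)\,\big\|\,\PP_{\{i\}}(\cdot|\D')\big).
\end{equation}
We compare it with
\begin{equation}
\mathrm{OnAveKL}_\gamma=\E\,\KL\big(\PP_\A(\cdot|\D)\,\big\|\,\PP_\A(\cdot|\D')\big),
\end{equation}
where the public random set $\A$ contains each index independently with probability $\gamma\in(0,1]$. The case $\gamma=1$ is the usual OnAveKL.

\section{Asymptotic Distribution of One Coefficient}

\subsection{Stable region and order parameters}

Write $\st(x)=\mathrm{sgn}(x)(|x|-\lambda)_+$. Let $Z,Z'$ be standard normal variables, independent of each other and of $B$, with density $\phi$ and upper tail $\bar\Phi$. For $\alpha<1$, define $t_\alpha$ and the critical noise by
\begin{equation}
2\bar\Phi(t_\alpha)=\alpha,\qquad \sigma_c=\lambda\sqrt{\frac{2\phi(t_\alpha)}{\alpha t_\alpha}-1}.
\end{equation}
For $\alpha\ge1$, put $\sigma_c=\infty$. \emph{We assume $\sigma_\eta<\sigma_c$ throughout.}

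The parameters $a$ and $q$ are defined, with $Y=aB+\sqrt{q+\sigma_\eta^2}\,Z$, by
\begin{equation}\label{eq:SE}
a=\alpha-\PP(|Y|>\lambda),\qquad \alpha q=a^2\sigma_\xi^2+\E(\st(Y)-aB)^2 .
\end{equation}
This is the state evolution fixed point of \cite{ST}, whose $\Sigma$ is $1/a$. Fixed-data questions need one more parameter $\bar q$, defined by
\begin{equation}\label{eq:SE2}
\alpha\bar q=a^2\sigma_\xi^2+\E\big(\E_{Z'}\st(m+sZ')-aB\big)^2,\qquad
m=aB+\sqrt{\bar q}\,Z,\quad s^2=\sigma_\eta^2+q-\bar q .
\end{equation}
Finally, put
\begin{equation}
E=\frac{\alpha q}{a^2},\qquad \kappa=\E\big[\PP_{Z'}(|m+sZ'|>\lambda)^2\big]\le\alpha-a .
\end{equation}

\begin{Prop}[Order parameters]\label{prop:order}
Equation \eqref{eq:SE} has a unique solution with $a,q>0$, and \eqref{eq:SE2} has a unique solution $\bar q\in(0,q)$. In probability, $\|\hb\|_0/p\to\alpha-a$ and the generalization error tends to $E$.
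\end{Prop}

The proof also identifies $q$ as the limit of $\|y-X\hb\|^2/p$. For two independent releases from the same data, $\bar q$ is the normalized inner product of their residuals, and $\kappa$ is the fraction of variables selected by both.

\subsection{Distribution over the privacy noise (Fixed data)}

Let $X_i$ be the $i$-th column of $X$, and define the noise-averaged field
\[
m_i(\D)=\E_\eta\big[a\hb_i+X_i^\top(y-X\hb)\,;\ \text{no coefficient fails}\big].
\]

\begin{Thm}[Law of a coefficient]\label{thm:marginal}
The total variation distance between $\PP_{\{1\}}(\cdot|\D)$ and the law over $Z'$ of $\st(m_1(\D)+sZ')/a$ tends to zero in probability. Moreover, $(\bz_1,m_1(\D))$ converges in law to $(B,m)$.
\end{Thm}

Claim~5.1 of \cite{ST} has $(q,\sigma_\eta^2)$ in place of $(\bar q,s^2)$. The discrepancy $q-\bar q>0$ is the variance that the other $p-1$ noise coordinates pass to the coefficient through the residual. Since $\bar q+s^2=q+\sigma_\eta^2$, it disappears when the marginal is averaged over datasets, as in the numerical comparison of \cite{ST}.

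\section{Asymptotic Evaluation of the On-Average KL Divergence}

\subsection{Leakage of single coefficients}

Let $J_s(m)$ be the Fisher information about $m$ in the observation $\st(m+sZ')$. With $x_\pm=(\lambda\mp m)/s$,
\begin{equation}\label{eq:J}
s^2J_s(m)=\sum_\pm\big[\bar\Phi(x_\pm)+x_\pm\phi(x_\pm)\big]+\frac{(\phi(x_+)-\phi(x_-))^2}{1-\bar\Phi(x_+)-\bar\Phi(x_-)}\le1 .
\end{equation}

\begin{Thm}[Exact component-wise leakage]\label{thm:main}
Under Settings D and P, for every $\sigma_\eta<\sigma_c$,
\begin{equation}\label{eq:main}
\lim_{p\to\infty}\mathrm{cwOnAveKL}=\mathcal K:=\frac{\bar q}{\alpha-\kappa}\;\E J_s\big(aB+\sqrt{\bar q}\,Z\big).
\end{equation}
\end{Thm}

In our notation, Corollary~6.2 of \cite{ST} predicts instead
\begin{equation}\label{eq:AMP}
\frac q\alpha\,\E J_{\sigma_\eta}\big(aB+\sqrt q\,Z\big).
\end{equation}
Besides the change from $(q,\sigma_\eta)$ to $(\bar q,s)$, formula \eqref{eq:main} contains the factor $\alpha/(\alpha-\kappa)$. It accounts for the readjustment of the other residuals when one sample is replaced.

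\begin{Rem}\rm
The boundary case $\lambda=0$, $\alpha>1$ provides an independent check. There the release is Gaussian, each coefficient has limiting variance $\sigma_\eta^2\alpha/(\alpha-1)^3$, and a replacement moves the mean by a squared distance of $2\sigma_\xi^2/(\alpha-1)^2$ on average. The resulting leakage $\sigma_\xi^2(\alpha-1)/(\alpha\sigma_\eta^2)$ is the value of \eqref{eq:main}. Expression \eqref{eq:AMP} exceeds it by $1/(\alpha(\alpha-1))$.
\end{Rem}

\subsection{Behavior at the stability boundary}

\begin{Coro}[Vanishing leakage]\label{cor:boundary}
Let $\alpha<1$ and $\sigma_\eta\uparrow\sigma_c$. Then $a\to0$, $E\to\infty$, and $\mathcal K=O(\sigma_c-\sigma_\eta)$. More precisely, with $t=t_\alpha$,
\begin{equation}\label{eq:const}
E\,\mathcal K\longrightarrow\frac{\big[\sigma_\xi^2+(1-\alpha)^2\E B^2\big]\,\big[\alpha+2t\phi(t)\big]\,\big[(1+t^2)\alpha-2t\phi(t)\big]}{\alpha^2(1-\alpha)^2}.
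\end{equation}
Expression \eqref{eq:AMP} stays bounded away from zero in this limit.
\end{Coro}

As $a\to0$, the number of selected variables approaches $n$. Thus $\sigma_c$ is the stability boundary of \cite{ST}, and it depends on neither the signal nor $\sigma_\xi$. For their parameters $\alpha=0.5$, $\E B^2=0.1$ and $\sigma_\xi=0.1$, we obtain $\sigma_c\approx0.94\lambda$ and $E\mathcal K\to0.155$.

The reason for the reversal is that $\bar q/a^2$ stays bounded while $s/a$ diverges. The instability enlarges the spread of a coefficient over the privacy noise, but not the effect of one sample on its center. We do not claim that $\mathcal K$ is monotone on all of $(0,\sigma_c)$.

\subsection{Leakage of a fraction of the coefficients}

Put $R_{\rm out}=E-\sigma_\xi^2$ and $R_{\rm in}=\sigma_\xi^2(1-2a/\alpha)+q/\alpha$. These are the limiting mean squares of $x^\top(\hb-\bz)$ over fresh rows and over training rows, respectively. Both are positive.

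\begin{Thm}[Leakage of groups]\label{thm:fraction}
For $\gamma\in(0,1]$, let $v=1-\gamma+\gamma R_{\rm in}/R_{\rm out}$. Then
\begin{equation}
\liminf_{p\to\infty}\mathrm{OnAveKL}_\gamma\ge\frac{(1-v)^2}{2v}.
\end{equation}
If $\alpha<1$ and $\sigma_\eta\uparrow\sigma_c$, the right-hand side tends to $\gamma^2/(2(1-\gamma))$ for $\gamma<1$. For $\gamma=1$, it is asymptotic to a positive constant times $E$.
\end{Thm}

The warning of \cite{ST} that excessive noise harms privacy is therefore correct for the joint divergence, although their component-wise criterion moves in the opposite direction.

\section{Conclusion}

We determined the fixed-data law and the exact leakage of a single coefficient of the objective-perturbed LASSO. Close to the critical noise, the $p$ individual leakages add up to almost nothing, while the whole vector has arbitrarily large leakage. Hence cwOnAveKL, multiplied by any constant, cannot certify the privacy of the vector. It remains the appropriate on-average measure when one coefficient is published, and the leakage of that coefficient is then $(\mathcal K+o(1))/p$.

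Theorem~\ref{thm:fraction} is only a lower bound. The exact limit of $\mathrm{OnAveKL}_\gamma$ as a function of $\gamma$, and the extension to correlated designs, are not addressed here.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{section}{0}

We write $h=\hb-\bz$ and $u=y-X\hb$. The support of $\hb$ is $S$, the rows of $X$ are $x_\mu$, and their number is $N$. The letters $c,C$ denote positive constants. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(p^{-k})$ for every $k$. Superscripts $1,2$ denote \emph{replicas}: the same data with independent privacy noises.

A sequence of models is \emph{regular} if it has $n+O(1)$ rows and $p-O(1)$ columns, entries of variance $1/p$, and a noise variance tending to $\sigma_\xi^2$. The lemmas below hold for every regular sequence, with the same constants for large $p$. Within them, $\sigma_\xi^2$ also denotes the actual noise variance.

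We use two published inequalities.

\smallskip\noindent
\textbf{Gaussian comparison} \cite[Theorem 3]{TOH}. For continuous $\psi$ on a product of compact sets, let $\Psi=\min_h\max_w\{w^\top Xh+\psi(h,w)\}$. Define $\Psi'$ by replacing $w^\top Xh$ with $(\|h\|g^\top w+\|w\|g'^\top h)/\sqrt p$, where $g,g'$ are independent standard Gaussian vectors. Then $\PP(\Psi<x)\le2\PP(\Psi'\le x)$. If the sets are convex and $\psi$ is convex--concave, then also $\PP(\Psi>x)\le2\PP(\Psi'\ge x)$.

\smallskip\noindent
\textbf{Meyer's inequality} \cite[Proposition 1.5.4]{Nua}. For Lipschitz $f:\mathbb R^N\to\mathbb R^N$ and $k\ge2$, with $C_k$ independent of $N$,
\begin{equation}\label{eq:meyer}
\E|\xi^\top f(\xi)-\sigma_\xi^2\tr\nabla f(\xi)|^k\le C_k\,\E\big[\|f(\xi)\|^k+\|\nabla f(\xi)\|_F^k\big].
\end{equation}

\section{Geometry of the residual}

The optimality conditions are
\begin{equation}\label{eq:KKT}
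X_i^\top u-\eta_i\in\lambda\,\partial|\hb_i|\qquad\text{for all }i.
\end{equation}
Thus a minimizer exists exactly when the polyhedron $\{u:\|X^\top u-\eta\|_\infty\le\lambda\}$ is nonempty, and then $u=u(y)$ is the projection of $y$ onto it. For almost every $\eta$, the constraints active at any of its points are linearly independent, so $\hb$ is unique.

If $j\notin S$, then $u$ is also the residual of the problem without column $j$, which does not involve $\eta_j$. Hence, for fixed data,
\[
T_\varepsilon=\#\{j\notin S:|X_j^\top u-\eta_j|>\lambda-\varepsilon\}\quad\text{satisfies}\quad\E_\eta T_\varepsilon\le\varepsilon p/\sigma_\eta .
\]
In particular, almost surely no constraint outside $S$ is active. The $1$-Lipschitz map $u(\cdot)$ then has Jacobian $P=P_S$, the projector onto the orthogonal complement of the columns in $S$, and $\tr P=N-|S|$.

For two problems with the same $\eta$, \eqref{eq:KKT} gives $|S\triangle S'|\le T_\varepsilon+T'_\varepsilon+\varepsilon^{-2}\|X^\top u-X'^\top u'\|^2$. Therefore
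\begin{equation}\label{eq:stable}
\|X^\top u-X'^\top u'\|=O_P(1)\quad\Longrightarrow\quad|S\triangle S'|=o_P(p).
\end{equation}

For orthogonal $O$, the map $(X,\xi)\mapsto(OX,O\xi)$ preserves the law of the model and fixes $\hb$. It sends $(u,P)$ to $(Ou,OPO^\top)$. By this \emph{rotation invariance}, coordinate vectors of $\mathbb R^N$ may be treated as independent uniformly random orthonormal vectors.

Finally, let $\Gamma(\nu)=\nu^2-\E\st(\nu Z)^2/\alpha$. Then $d\Gamma/d(\nu^2)=1-\PP(|\nu Z|>\lambda)/\alpha$, and it follows that $\sup\Gamma=\sigma_c^2$. For $\alpha<1$ the unique maximizer is $\nu_c=\lambda/t_\alpha$. Since $\sigma_\eta<\sigma_c$, we can fix $M>0$ with
\begin{equation}\label{eq:M}
\E\st\Big(\sqrt{M^2+\sigma_\eta^2}\,Z\Big)^2<\alpha M^2 .
\end{equation}

\begin{Lem}\label{lem:apriori}
(i) There is an event $\Omega_0$ of overwhelming probability, depending only on $(X,\eta)$, on which $\|X\|\le C$ and, for every $y$, the minimizer exists and satisfies $\|\hb\|\le C(\sqrt p+\|y\|^2/\sqrt p)$.

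(ii) W.o.p., the norms of $\xi,\bz,\hb,u$ are at most $C\sqrt p$, and
\[
\xi^\top u\ge cp,\qquad\tr P\ge cp,\qquad|\xi^\top u-\sigma_\xi^2\tr P|\le p^{2/3}.
\]
\end{Lem}

\begin{proof}
(i) By \eqref{eq:M} and concentration, w.o.p., for all $h$,
\begin{equation}\label{eq:aux}
M\|g\|\|h\|+(Mg'+\eta)^\top h+\lambda\|h\|_1\ge\big(M\|g\|-\|\st(Mg'+\eta)\|\big)\|h\|\ge c\sqrt p\,\|h\|.
\end{equation}
Gaussian comparison on the spheres $\|h\|=1$, $\|w\|=M\sqrt p$ gives, w.o.p.,
\[
M\sqrt p\,\|Xh\|+\eta^\top h+\lambda\|h\|_1\ge c\sqrt p\,\|h\|\quad\text{for all }h.
\]
Let $\Omega_0$ be this event intersected with $\{\|X\|\le C\}$. Since $x^2/2\ge M\sqrt p\,x-M^2p/2$, the objective in \eqref{eq:lasso} is then at least $c\sqrt p\|\beta\|-M\sqrt p\|y\|-M^2p/2$. Comparison with $\beta=0$ proves (i), and the norm bounds in (ii) follow.

(ii) Let $\Psi(t)$ be the optimal value when $\xi$ is replaced by $t\xi$. It is convex with $\Psi'(1)=\xi^\top u$, so $\xi^\top u\ge\Psi(1)-\Psi(0)$. Put $\mathcal R(h)=\lambda\|\bz+h\|_1+\eta^\top(\bz+h)$. For $t\in\{0,1\}$ and large constants $L\ll L'$, w.o.p.,
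\[
\Psi(t)=\min_{\|h\|\le L\sqrt p}\ \max_{\|w\|\le L'\sqrt p}\big\{w^\top(t\xi-Xh)-\|w\|^2/2+\mathcal R(h)\big\}.
\]
Given $(\xi,\eta,\bz)$, the corresponding auxiliary value $\psi(t)$ is $C\sqrt p$-Lipschitz in $(g,g')$. By concentration and comparison, for any $\varepsilon>0$, both $\psi(t)$ and $\Psi(t)$ are w.o.p.\ within $\varepsilon p$ of the conditional mean of $\psi(t)$. Also, w.o.p.,
\[
\psi(t)=\min_{\|h\|\le L\sqrt p}\Big\{\tfrac12\ell_t(h)_+^2+\mathcal R(h)\Big\},\qquad\ell_t(h)=\Big\|t\xi+\frac{\|h\|}{\sqrt p}g\Big\|+\frac{g'^\top h}{\sqrt p}.
\]
By \eqref{eq:aux}, the objective for $t=1$ is at least $c\sqrt p\|h\|-Cp$, while its value at $h=0$ is at most $Cp$. So its minimizer $h$ is interior when $L$ is large.

In the direction $-\st(\eta)$, the function $\mathcal R$ decreases at rate at least $\|\st(\eta)\|\ge c\sqrt p$. As $\ell_1$ is $C$-Lipschitz, minimality forces $\ell_1(h)\ge c\sqrt p$. Moreover $\ell_1(h)-\ell_0(h)\ge c\sqrt p$, because $\|\xi\|^2\ge cp$ and $|\xi^\top g|\le p^{2/3}$. Using $h$ as a trial point for $t=0$ gives $\psi(1)-\psi(0)\ge cp$. Hence $\xi^\top u\ge cp$ w.o.p. The other two claims follow from \eqref{eq:meyer} with $f=u$ on $\Omega_0$.
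\end{proof}

\begin{Lem}[Linear response]\label{lem:linear}
Let $e$ be an independent uniform unit vector, or a coordinate vector. For every fixed $T$,
\[
\sup_{|t|\le T}\|u(y+te)-u(y)-tPe\|=o_P(1).
\]
\end{Lem}

\begin{proof}
By rotation invariance we may take $e$ uniform. There are at most $e^{p\mathsf h(\varepsilon)}$ sets $S'$ with $|S'\triangle S|\le\varepsilon p$, where $\mathsf h$ is the binary entropy. For each of them, $P_{S'}-P_S$ has norm at most $1$ and rank at most $\varepsilon p$. Concentration on the sphere and a union bound give
\[
\max_{S'}\|(P_{S'}-P_S)e\|\le C\sqrt{\varepsilon+\mathsf h(\varepsilon)}
\]
with probability tending to one. For fixed $t$, \eqref{eq:stable} shows that the support at $y+te$ is such a set with probability tending to one. Thus $\|(P(y+te)-P(y))e\|=o_P(1)$. This quantity is at most $1$, so we may integrate over $|t|\le T$.
\end{proof}

\section{Order parameters}

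\begin{Lem}\label{lem:order}
The existence and uniqueness claims of Proposition~\ref{prop:order} hold. In probability,
\[
\frac{\tr P}p\to a,\qquad\frac{\xi^\top u}p\to a\sigma_\xi^2,\qquad\frac{\|u\|^2}p\to q,\qquad\frac{\langle u^1,u^2\rangle}p\to\bar q,\qquad\frac{\tr(P^1P^2)}p\to\frac{a^2}{\alpha-\kappa}.
\]
\end{Lem}

\begin{proof}
\emph{Removing a column.} Let $w=X_1$, and mark by $\circ$ the model with design $X_{-1}$ and response $y^\circ=y-\bz_1w$. It is independent of $(w,\bz_1,\eta_1)$, and $u=u^\circ(y^\circ-h_1w)$. Exchangeability and Lemma~\ref{lem:apriori} give $h_1=O_P(1)$. Put $g^\circ=w^\top u^\circ$ and $a^\circ=\tr P^\circ/p$. Since $w^\top P^\circ w=a^\circ+o_P(1)$, Lemma~\ref{lem:linear} yields
\begin{equation}\label{eq:cavity}
w^\top u=g^\circ-a^\circ h_1+o_P(1).
\end{equation}
By \eqref{eq:KKT}, $a^\circ\hb_1=\st(a^\circ\hb_1+w^\top u-\eta_1)$, and the argument of $\st$ equals $a^\circ\bz_1+g^\circ-\eta_1+o_P(1)$.

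Let $\Theta$ collect $a^k=\tr P^k/p$, $Q^{kl}=\langle u^k,u^l\rangle/p$ and $\kappa'=|S^1\cap S^2|/p$, for $k,l\in\{1,2\}$. Since $\|u-u^\circ\|=O_P(1)$, \eqref{eq:stable} gives $\Theta-\Theta^\circ=o_P(1)$. Pass to a subsequence on which $\Theta$ converges in law. In the limit $a^k\ge c$, and given $\Theta$ the first coordinate is described by
\[
Y^k=a^kB+g^k-\eta^k_1,\qquad h_1^k=\st(Y^k)/a^k-B,\qquad w^\top u^k=g^k-a^kh_1^k,\qquad(g^1,g^2)\sim\mathcal N(0,Q).
\]
The index $1$ is selected exactly when $|Y^k|>\lambda$. The indicators converge because $Y^k$ has no atoms.

\emph{Closing the equations.} Up to $o_P(1)$,
\[
\frac1p\sum_i\I(i\in S^k)=\alpha-a^k,\qquad\frac1p\sum_i\I(i\in S^1\cap S^2)=\kappa',\qquad\frac1p\sum_i(X_i^\top u^k)h_i^l=\sigma_\xi^2a^k-Q^{kl}.
\]
The last identity uses $Xh^l=\xi-u^l$ and Lemma~\ref{lem:apriori}. Multiply by a bounded continuous function of $\Theta$ and take expectations on the permutation-invariant event of Lemma~\ref{lem:apriori}. By exchangeability, each average may be replaced by its first term. These terms are uniformly integrable, since $|X_1^\top u|\le\lambda+|\eta_1|$ and $h_1$ is bounded in $L^2$ on that event.

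The three identities therefore hold almost surely in the limit, with conditional expectations given $\Theta$ on the left. Gaussian integration by parts gives $\E[g^kh_1^l|\Theta]=Q^{kl}(\alpha-a^l)/a^l$. We obtain
\begin{equation}\label{eq:closed}
a^k=\alpha-\PP(|Y^k|>\lambda\,|\,\Theta),\qquad\alpha Q^{kl}=a^ka^l\big(\sigma_\xi^2+\E[h_1^kh_1^l|\Theta]\big),
\end{equation}
and $\kappa'=\PP(|Y^1|,|Y^2|>\lambda\,|\,\Theta)$. In particular, $(a^k,Q^{kk})$ is a positive solution of \eqref{eq:SE}.

\emph{Uniqueness.} For $\tau,z>0$, the function
\[
\frac z2\Big(\alpha\tau+\frac{\sigma_\xi^2}\tau\Big)-\frac{z^2}2+\E\min_x\Big\{\frac{zx^2}{2\tau}-zZx+\lambda|B+x|+\sigma_\eta Z'x\Big\}
\]
is strictly convex in $\tau$ and strictly concave in $z$. Differentiation shows that any positive solution of \eqref{eq:SE} gives a stationary point $(\tau,z)=(\sqrt q/a,\sqrt q)$. There is at most one such point, so $a^k=a$ and $Q^{kk}=q$.

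Now let $Y^k-aB$ be centered Gaussians, independent of $B$, with variance $q+\sigma_\eta^2$ and covariance $x\in[-q,q]$. Put
\begin{equation}\label{eq:Xi}
\Xi(x)=a^2\sigma_\xi^2+\E\big[(\st(Y^1)-aB)(\st(Y^2)-aB)\big]-\alpha x .
\end{equation}
Then $\Xi'(x)=\PP(|Y^1|,|Y^2|>\lambda)-\alpha\le-a$. Conditional independence gives $\Xi(0)>0$, and strict Cauchy--Schwarz gives $\Xi(q)<0$. So $\Xi$ has a unique root. It lies in $(0,q)$, where the equation $\Xi=0$ is \eqref{eq:SE2}. By \eqref{eq:closed}, $Q^{12}=\bar q$, and hence $\kappa'=\kappa$.

\emph{The product of projectors.} Consider deterministic sets $S^1,S^2$ of size at most $N-cp$. Given $X_{S^1}$, the range of $P_{S^2}$ is a uniformly random subspace of the range of $P_{S^1\cap S^2}$, which contains the range of $P_{S^1}$. Thus
\[
\E\tr(P_{S^1}P_{S^2})=\frac{(N-|S^1|)(N-|S^2|)}{N-|S^1\cap S^2|}.
\]
The trace is a $2\sqrt N$-Lipschitz function, in Frobenius norm, of the rotation that defines this subspace. By concentration on the special orthogonal group \cite{Meck}, it deviates from its mean by $p^{2/3}$ with probability at most $2e^{-cp^{4/3}}$. A union bound over the $4^p$ pairs allows us to insert the actual supports, which gives the last limit.
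\end{proof}

\section{Replacing one sample}

Take a model with $n+1$ rows, and let $\D_\mu$ omit row $\mu\in\{1,2\}$. Then $(\D_1,\D_2)$ has the law of $(\D,\D')$. Let $u_{(\mu)}$ and $P_{(\mu)}$ be the residual and projector for $\D_\mu$, padded with zeros in position $\mu$. The symbols $u$ and $P$ refer to all $n+1$ rows. Put
\[
\delta=u_{(1)}-u_{(2)},\qquad\Delta=P_{(1)}-P_{(2)}.
\]
Let $\Omega$ be the event on which all conclusions of Lemma~\ref{lem:apriori} hold for the three models. In the statements of the next two lemmas, $u,\delta,\Delta$ are set to zero outside $\Omega$.

\begin{Lem}\label{lem:row}
\begin{enumerate}
\item[(i)] Every moment of $\|\delta\|$ is bounded.
\item[(ii)] $\langle\delta^1,z\rangle=o_P(\sqrt p)$ for $z\in\{\xi,u^1,u^2\}$.
\item[(iii)] $\E\langle\delta^1,\delta^2\rangle\to2\bar q/(\alpha-\kappa)$.
\item[(iv)] $\E[(\tr\Delta)^2+\|\Delta\|_F^2]=o(p)$.
\end{enumerate}
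\end{Lem}

\begin{proof}
Let $r_\mu=y_\mu-x_\mu^\top\hb(\D_\mu,\eta)$. The optimality conditions give $u_{(\mu)}=u(y-r_\mu e_\mu)$, so $\|u-u_{(\mu)}\|\le|r_\mu|$. Given $(\D_\mu,\bz,\eta)$, the variable $r_\mu$ is centered Gaussian with variance $\sigma_\xi^2+\|h(\D_\mu)\|^2/p$. By Lemma~\ref{lem:apriori}(i), all its moments are bounded on the event $\Omega_0$ of $\D_\mu$, which does not involve row $\mu$. This proves (i).

Lemma~\ref{lem:linear} gives $u-u_{(\mu)}=r_\mu Pe_\mu+o_P(1)$ in norm. Rotation invariance gives $P_{\mu\mu}=a/\alpha+o_P(1)$. Reading off coordinate $\mu$, we find
\begin{equation}\label{eq:delta}
r_\mu=\frac\alpha a\,u_\mu+o_P(1),\qquad\delta=\frac\alpha a\,P(u_2e_2-u_1e_1)+o_P(1).
\end{equation}
For each $z$ in (ii), exchangeability of the rows gives $e_\mu^\top P^1z=O_P(1)$, and (ii) follows.

Rotation invariance also gives $(P^1P^2)_{\mu\nu}=\I(\mu=\nu)\tr(P^1P^2)/N+o_P(1)$. By \eqref{eq:delta} and Lemma~\ref{lem:order},
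\[
\langle\delta^1,\delta^2\rangle=\frac\alpha{\alpha-\kappa}\,(u_1^1u_1^2+u_2^1u_2^2)+o_P(1).
\]
Both sides are uniformly integrable, as $|u_\mu|\le|r_\mu|$. Moreover $\E[u_\mu^1u_\mu^2]=\E\langle u^1,u^2\rangle/N+o(1)\to\bar q/\alpha$. This proves (iii).

The matrix $P_{(\mu)}$ projects onto the orthogonal complement of $e_\mu$ and the selected columns. Hence $\|\Delta\|\le1$ and $\mathrm{rank}\,\Delta\le|S_{(1)}\triangle S_{(2)}|+2$. By \eqref{eq:stable}, $\E\|\Delta\|_F^2=o(p)$.

For the trace, work on the intersection of the three events $\Omega_0$, which does not depend on $\xi$. There the untruncated $\delta$ is Lipschitz in $\xi$, with Jacobian $\Delta$. By \eqref{eq:meyer}, $\sigma_\xi^2\tr\Delta-\xi^\top\delta$ is $o(\sqrt p)$ in $L^2$. The variable $\xi^\top\delta/\sqrt p$ tends to zero by (ii) and is bounded in $L^4$. This proves (iv).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
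Only the generalization error remains. By \eqref{eq:delta} and rotation invariance, $r_\mu$ converges in law to $\mathcal N(0,\alpha q/a^2)$. Its characteristic function is $\E\exp\{-t^2(\sigma_\xi^2+\|h(\D_\mu)\|^2/p)/2\}+o(1)$. The continuity theorem for Laplace transforms shows that $\sigma_\xi^2+\|h(\D_\mu)\|^2/p\to E$.
\end{proof}

\begin{Lem}[Averaging over the privacy noise]\label{lem:average}
Let $w'\sim\mathcal N(0,\omega I/p)$ be independent of the model, with $\omega\to1$. Put $g=w'^\top u$, $H=\sqrt p\,w'^\top\delta$, $\bar g=\E_\eta g$ and $\bar H=\E_\eta H$. For bounded continuous $F$, let $\widetilde F(x)=\E F(x+\sqrt{q-\bar q}\,Z)$. Then $\bar g$ converges in law to $\mathcal N(0,\bar q)$, every moment of $\bar H$ is bounded, and
\begin{gather*}
\E_\eta F(g)=\widetilde F(\bar g)+o_P(1),\qquad\E_\eta[F(g)H]=\widetilde F(\bar g)\bar H+o_P(1),\\
\E[F(\bar g)\bar H^2]\to\frac{2\bar q}{\alpha-\kappa}\,\E F(\sqrt{\bar q}\,Z).
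\end{gather*}
\end{Lem}

\begin{proof}
Given everything except $w'$, the vector $(g^1,g^2,\bar g,H^1,H^2)$ is centered Gaussian. By Lemma~\ref{lem:order} and bounded convergence, the variances of $g^1$ and $g^2$ tend to $q$. The variance of $\bar g$ and all covariances among $g^1,g^2,\bar g$ tend to $\bar q$. By Lemma~\ref{lem:row}(i)--(ii), the covariances of these three with $H^1,H^2$ tend to zero, and $H^1,H^2$ have bounded moments.

In every subsequential limit, therefore, $g^1-\bar g$, $g^2-\bar g$, $\bar g$ and the pair $(H^1,H^2)$ are independent. The first two have variance $q-\bar q$. Consequently,
\[
\E\big(\E_\eta[(F(g)-\widetilde F(\bar g))H]\big)^2=\E\big[(F(g^1)-\widetilde F(\bar g))(F(g^2)-\widetilde F(\bar g))H^1H^2\big]\to0 .
\]
The same argument applies with $H$ replaced by $1$. Finally, $\E[F(\bar g)\bar H^2]=\E[F(\bar g)H^1H^2]$ and $\E[H^1H^2]=\omega\,\E\langle\delta^1,\delta^2\rangle$. The last claim follows from the same independence and Lemma~\ref{lem:row}(iii).
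\end{proof}

\section{Distribution of one coefficient}

\subsection{An exact density}

Let $w=X_1$. The problem \emph{pinned at $b$} has design $X_{-1}$, response $y-bw$ and privacy noise $\eta_{-1}$. Its solvability does not depend on $b$, and is necessary for that of the full problem. If its residual is $u[b]$ and its projector is $P[b]$, put
\[
G(b)=w^\top u[b],\qquad A(b)=w^\top P[b]w .
\]
The function $G$ is Lipschitz and nonincreasing, with $G'=-A$ almost everywhere. By \eqref{eq:KKT}, $\hb_1=b$ exactly when $G(b)-\eta_1\in\lambda\partial|b|$.

Let $db$ denote Lebesgue measure plus unit masses at $0$ and $\perp$. Integrating out $\eta_1$, we find that $\hb_1$ has the density
\begin{equation}\label{eq:density}
f(b)=\E_\eta K_b(A(b),G(b)),\qquad
K_b(A,G)=\begin{cases}\dfrac A{\sigma_\eta}\,\phi\Big(\dfrac{G-\lambda\,\mathrm{sgn}\,b}{\sigma_\eta}\Big),&b\ne0,\\[2mm]\PP(|G-\sigma_\eta Z|\le\lambda),&b=0.\end{cases}
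\end{equation}
The integrand is zero when the pinned problem has no solution. This is also the density of the reported value for $|b|\le p$. The density of $\st(m+sZ')/a$ is
\begin{equation}\label{eq:scalar}
\varphi_m(b)=\E K_b\big(a,\,m-ab+\sqrt{q-\bar q}\,Z\big).
\end{equation}

\subsection{Decomposition of the pinned column}

Condition on $\bz_1$, put $\theta=\bz_1-b$, and suppose that $|\theta|\le p^{1/4}$. The pinned problem is a model with observation noise $\widetilde\xi=\xi+\theta w$. It is regular along any sequence of such $\theta$, so our lemmas hold for it uniformly in $\theta$. Gaussian regression gives
\begin{equation}\label{eq:decomp}
w=\frac{\theta\,\widetilde\xi}{p\sigma_\xi^2+\theta^2}+w',\qquad w'\sim\mathcal N(0,\omega I/p),\quad\omega=\frac{p\sigma_\xi^2}{p\sigma_\xi^2+\theta^2},
\end{equation}
where $w'$ is independent of the pinned model. Conditionally on that model, and on its event from Lemma~\ref{lem:apriori}, two facts follow.

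First,
\begin{equation}\label{eq:G}
G(b)\text{ is Gaussian, with variance at most }C\text{ and mean between }c\theta\text{ and }C\theta .
\end{equation}
Second, let $\Delta$ be any symmetric matrix determined by the pinned model, with $\|\Delta\|\le1$. Expanding \eqref{eq:decomp} and using the moments of Gaussian quadratic forms, we get
\begin{equation}\label{eq:A}
\big(\E_{w'}|w^\top\Delta w-\omega\tr\Delta/p|^k\big)^{1/k}\le C_k\,\frac{1+\theta^2+\|\Delta\|_F}p .
\end{equation}
In particular, $c\le A(b)\le C$ w.o.p., and $A(b)\to a$ in probability.

If $\hb_1>b$, then $G(b)\ge\eta_1-\lambda$, and the symmetric statement holds if $\hb_1<b$. Applying \eqref{eq:G} at $\theta=\pm p^{1/4}$ and a union bound over the coordinates gives
\begin{equation}\label{eq:sup}
\|h\|_\infty\le p^{1/4}\quad\text{w.o.p.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
By \eqref{eq:cavity}, $a\hb_1+w^\top u=a\bz_1+g^\circ+o_P(1)$. Truncate $u^\circ$ as before. Both sides are bounded in $L^2$ on an event of overwhelming probability. Off that event, the integrand defining $m_1$ is at most $ap+\lambda+|\eta_1|$ in absolute value. Hence
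\[
m_1(\D)=a\bz_1+\bar g^\circ+o_P(1).
\]
Lemma~\ref{lem:average}, applied with $(w,u^\circ)$ in place of $(w',u)$, gives the limit law of $(\bz_1,m_1)$.

For fixed $b$, Lemma~\ref{lem:linear} gives $G(b)=g^\circ+a\theta+o_P(1)$, and we know that $A(b)\to a$. As $K_b\le1+\|w\|^2/\sigma_\eta$, Lemma~\ref{lem:average} and \eqref{eq:density}--\eqref{eq:scalar} give $f(b)=\varphi_{m_1}(b)+o_P(1)$. The field $m_1$ is tight, and the densities $\varphi_m$ have an integrable envelope for bounded $m$. Therefore $\int(\varphi_{m_1}-f)_+\,db\to0$ in probability. This integral is the total variation distance.
\end{proof}

\section{Component-wise on-average KL}

We prove Theorem~\ref{thm:main}. Let $f_\mu$ be the density of the first reported coefficient under $\D_\mu$, and let $\Lambda(x,y)=x\log(x/y)-x+y\ge0$. By exchangeability,
\[
\mathrm{cwOnAveKL}=\E\int p\,\Lambda(f_1(b),f_2(b))\,db .
\]
The function $\Lambda$ is jointly convex. For $x',y'\ge0$ it satisfies
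\begin{align}
\Lambda(x,y)&\le\tfrac12\max(x,y)\log^2(x/y),\label{eq:L1}\\
\Lambda(x+x',y+y')&\le\Lambda(x,y)+y'+x'\log_+\frac{x+x'}{y+y'} .\label{eq:L2}
\end{align}
The first bound follows from $\Lambda=y\int_0^{\log(x/y)}te^t\,dt$. The second follows from $\partial_y\Lambda\le1$ and $\partial_x\Lambda=\log(x/y)$.

\paragraph{Step 1: Large values and failures.}
For either dataset, $f\le1+\|w\|^2/\sigma_\eta$. For a lower bound, restrict \eqref{eq:density} to the event $\|X_{-1}^\top(y-bw)-\eta_{-1}\|_\infty<\lambda$. On it the pinned solution is zero and $P[b]=I$. This gives
\[
f(b)\ge\min(1,\|w\|^2)\exp\big\{-C\big(p+\|X^\top(y-bw)\|^2\big)\big\}.
\]
Integration over $b\in(p,p+1]$ bounds the mass of $\perp$ in the same way. So $L=\sup_b\log_+(f_1/f_2)$, with the supremum over all reportable values, has moments bounded by powers of $p$.

Let $\mathcal W=\{b:|b-\bz_1|\le p^{1/4}\}$ if $|\bz_1|\le p^{1/4}$, and let $\mathcal W$ be empty otherwise. We have $\Lambda(f_1,f_2)\le Lf_1+f_2$. By \eqref{eq:sup} and Cauchy--Schwarz, the complement of $\mathcal W$, including $\perp$, contributes $o(1)$ to cwOnAveKL.

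\paragraph{Step 2: Domination.}
Condition on $\bz_1$ and take $b\in\mathcal W$. From now on, $u,\delta,\Delta,\Omega$ refer to the \emph{pinned} model with $n+1$ rows. Put
\[
G_\mu=w^\top u_{(\mu)},\qquad A_\mu=w^\top P_{(\mu)}w,\qquad k_\mu=K_b(A_\mu,G_\mu),
\]
so that $f_\mu(b)=\E_\eta k_\mu$. The event $\Omega'=\Omega\cap\{c\le A_1,A_2\le C\}$ has overwhelming probability. On it, $k_\mu\le Ce^{-cG_\mu^2}$ and
\[
|\log(k_1/k_2)|\le C|A_1-A_2|+C(1+|G_1|+|G_2|)\,|G_1-G_2|.
\]
Convexity and \eqref{eq:L1}--\eqref{eq:L2} give
\begin{equation}\label{eq:dom}
p\,\Lambda(f_1(b),f_2(b))\le\E_\eta U+\E_\eta V+W,
\end{equation}
where
\begin{align*}
U&=C\,\I_\Omega\,(e^{-cG_1^2}+e^{-cG_2^2})\,p\,(A_1-A_2)^2,\\
V&=C\,\I_\Omega\,(e^{-cG_1^2}+e^{-cG_2^2})(1+G_1^2+G_2^2)\,p\,(G_1-G_2)^2,\\
W&=p\,(1+L)(1+\|w\|^2/\sigma_\eta)\,\PP_\eta(\Omega'^c).
\end{align*}
Uniformly in $b\in\mathcal W$, we have $\E W=O(p^{-k})$ for every $k$. So $W$ contributes $o(1)$ after integration over $\mathcal W$.

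By \eqref{eq:decomp}, $\sqrt p(G_1-G_2)=\sqrt p\,w^\top\delta$ is conditionally Gaussian. Its mean is at most $C|\theta|\|\delta\|$ in absolute value, and its standard deviation is at most $\|\delta\|$. Also $A_1-A_2=w^\top\Delta w$. Apply H\"older's inequality over $w'$, together with \eqref{eq:G} and \eqref{eq:A}. Absorbing powers of $\theta$ into the exponential, we obtain
\[
\E_{w'}U\le Ce^{-c\theta^2}\,\frac{1+(\tr\Delta)^2+\|\Delta\|_F^2}p,\qquad\E_{w'}V^2\le Ce^{-c\theta^2}\|\delta\|^4 .
\]
By Lemma~\ref{lem:row}, $\E U\le o(1)\,e^{-c\theta^2}$ and $\E V^2\le Ce^{-c\theta^2}$.

Thus $p\Lambda(f_1(b),f_2(b))$ is uniformly integrable for fixed $(b,\bz_1)$. Apart from $\E W$, its expectation is dominated by the integrable function $Ce^{-c(b-\bz_1)^2}$.

\paragraph{Step 3: The local limit.}
Fix $(b,\bz_1)$, and define $g,H$ as in Lemma~\ref{lem:average}, using the vector $w'$ of \eqref{eq:decomp}. Lemmas~\ref{lem:order} and~\ref{lem:row}, with \eqref{eq:decomp} and \eqref{eq:A}, give
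\begin{align*}
G_\mu&=a\theta+g+o_P(1),&\sqrt p\,(G_1-G_2)&=H+o_P(1),\\
A_\mu&=a+o_P(1),&\sqrt p\,(A_1-A_2)&=o_P(1).
\end{align*}
The two scaled differences are bounded in $L^2$ on $\Omega$. The first and second derivatives of $K_b$ are bounded for $A\le C$, and the contribution of $\Omega'^c$ is negligible. The mean value theorem therefore yields, with errors tending to zero in $L^1$,
\[
f_\mu(b)=\E_\eta K_b(a,a\theta+g)+o(1),\qquad\sqrt p\,(f_1(b)-f_2(b))=\E_\eta\big[\partial_GK_b(a,a\theta+g)\,H\big]+o(1).
\]
Put $m=a\bz_1+\bar g$. By Lemma~\ref{lem:average} and \eqref{eq:scalar},
\[
f_\mu(b)=\varphi_m(b)+o_P(1),\qquad\sqrt p\,(f_1(b)-f_2(b))=\partial_m\varphi_m(b)\,\bar H+o_P(1).
\]
Since $m$ is tight, $\varphi_m(b)$ is bounded away from zero in probability. A second-order expansion of $\Lambda$ gives
\[
p\,\Lambda(f_1(b),f_2(b))=\frac{(\partial_m\varphi_m(b))^2}{2\varphi_m(b)}\,\bar H^2+o_P(1).
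\]
The fraction is a bounded continuous function of $m$. By Step~2 and the last claim of Lemma~\ref{lem:average},
\[
\E\big[p\,\Lambda(f_1(b),f_2(b))\,\big|\,\bz_1\big]\to\frac{\bar q}{\alpha-\kappa}\,\E_Z\bigg[\frac{(\partial_m\varphi_m(b))^2}{\varphi_m(b)}\bigg|_{m=a\bz_1+\sqrt{\bar q}Z}\bigg].
\]
Finally, integrate over $(b,\bz_1)$ by dominated convergence. Since $\int(\partial_m\varphi_m)^2/\varphi_m\,db=J_s(m)$, this proves \eqref{eq:main}. \qed

\section{The stability boundary}

We prove Corollary~\ref{cor:boundary}. Put $\nu^2=q+\sigma_\eta^2$. The function $x\mapsto\E(\st(x+\nu Z)-x)^2$ has derivative $2x\,\PP(|x+\nu Z|\le\lambda)$, so it is smallest at $x=0$. Hence \eqref{eq:SE} gives
\[
a^2\sigma_\xi^2/\alpha\le\Gamma(\nu)-\sigma_\eta^2\le\sigma_c^2-\sigma_\eta^2 .
\]
It follows that $a^2=O(\sigma_c-\sigma_\eta)$ and $\Gamma(\nu)\to\sigma_c^2$, so $\nu\to\nu_c$. With $t=t_\alpha$,
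\[
\alpha q\to\E\st(\nu_cZ)^2=\nu_c^2\big[(1+t^2)\alpha-2t\phi(t)\big]>0 .
\]
Therefore $E=\alpha q/a^2\to\infty$, and \eqref{eq:AMP} has a positive limit.

Next, $\E\st(x+\nu Z)-x=-\int_0^x\PP(|x'+\nu Z|\le\lambda)\,dx'$. By dominated convergence, the function \eqref{eq:Xi} satisfies
\[
\Xi(0)/a^2\to\sigma_\xi^2+(1-\alpha)^2\E B^2 .
\]
Since $\Xi'\le-a$, we have $\bar q\le\Xi(0)/a\to0$. Then $\kappa\to\alpha^2$, and $\Xi'\to\alpha^2-\alpha$ uniformly on $[0,\bar q]$. Thus
\[
\frac{\bar q}{a^2}\to\frac{\sigma_\xi^2+(1-\alpha)^2\E B^2}{\alpha(1-\alpha)} .
\]
Also $s\to\nu_c$ and $m\to0$. By \eqref{eq:J}, $\E J_s(m)\to(\alpha+2t\phi(t))/\nu_c^2$. Substitution in \eqref{eq:main} gives $\mathcal K=O(a^2)$ and \eqref{eq:const}. \qed

\section{A fraction of the coefficients}

We prove Theorem~\ref{thm:fraction}. In the model with $n+1$ rows, put
\[
T_\mu=\sum_{i\in\A}X_{\mu i}(\hb_i-\bz_i),\qquad\mu=1,2,
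\]
and set both to zero if a released coefficient fails. These statistics are functions of the release and of $(X,y,\bz,\A)$, whose law is the same under the two hypotheses. By data processing, $\mathrm{OnAveKL}_\gamma$ is at least the KL divergence between the unconditional laws of $(T_1,T_2)$ when the mechanism is run on $\D_1$ and on $\D_2$.

Suppose that it is run on $\D_2$, and let $X$ now denote the training design. Row~2 is fresh, so $T_2$ is conditionally $\mathcal N(0,\|h_\A\|^2/p)$ outside a negligible event. Row~1 is a training row. By rotation invariance, $T_1$ is $\|X_\A h_\A\|$ times a coordinate of an independent uniform unit vector in $\mathbb R^n$.

Write $X_\A h_\A=\gamma Xh+X\,\mathrm{diag}(h)\,\zeta$, where the variables $\zeta_i=\I(i\in\A)-\gamma$ are independent and centered. Averaging over $\A$ gives
\[
\E_\A\|h_\A\|^2=\gamma\|h\|^2,\qquad\E_\A\|X_\A h_\A\|^2=\gamma^2\|Xh\|^2+\gamma(1-\gamma)\sum_i\|X_i\|^2h_i^2 .
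\]
Both squared norms have variance over $\A$ at most $C\|h\|_\infty^2\|h\|^2$, which is $O(p^{3/2})$ by \eqref{eq:sup}. Furthermore,
\[
\max_i\big|\|X_i\|^2-\alpha\big|\to0,\qquad\frac{\|h\|^2}p\to R_{\rm out},\qquad\frac{\|Xh\|^2}n=\frac{\|\xi-u\|^2}n\to R_{\rm in}.
\]
Hence $(T_1,T_2)$ converges in law to $\mathcal N(0,\gamma R_{\rm out}v)\otimes\mathcal N(0,\gamma R_{\rm out})$. Under $\D_1$, the two factors are interchanged. The KL divergence between these limits is $(v+v^{-1}-2)/2$. Lower semicontinuity of the KL divergence under weak convergence proves the bound.

As $\sigma_\eta\uparrow\sigma_c$, we have $R_{\rm out}/E\to1$ and $E\to\infty$, while $R_{\rm in}$ has a positive finite limit. The remaining claims follow. \qed

\begin{thebibliography}{99}\small
\bibitem{Bel} P.~C. Bellec. The Lasso error is bounded iff its active set size is bounded away from $n$ in the proportional regime. arXiv:2501.02601, 2025.
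\bibitem{BZ} P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 2021.
\bibitem{CMW} M. Celentano, A. Montanari and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.} 51, 2023.
\bibitem{CMS} K. Chaudhuri, C. Monteleoni and A.~D. Sarwate. Differentially private empirical risk minimization. \emph{JMLR} 12, 2011.
\bibitem{DTZ} C. Dwork, P. Tankala and L. Zhang. Differentially private learning beyond the classical dimensionality regime. arXiv:2411.13682, 2024.
\bibitem{EK} N. El Karoui, D. Bean, P.~J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. \emph{PNAS} 110, 2013.
\bibitem{Hu} S. Hu, S. Mahloujifar, V. Smith, K. Chaudhuri and C. Guo. Privacy amplification for the Gaussian mechanism via bounded support. arXiv:2403.05598, 2024.
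\bibitem{KST} D. Kifer, A. Smith and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. \emph{COLT}, 2012.
\bibitem{Kor} T. Koriyama, P. Patil, J.-H. Du, K. Tan and P.~C. Bellec. Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252, 2024.
\bibitem{MO} D. Malzahn and M. Opper. An approximate analytical approach to resampling averages. \emph{JMLR} 4, 2003.
\bibitem{Meck} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{Nua} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.
\bibitem{OK} T. Obuchi and Y. Kabashima. Semi-analytic resampling in Lasso. \emph{JMLR} 20, 2019.
\bibitem{RW} R. Redberg and Y.-X. Wang. Privately publishable per-instance privacy. \emph{NeurIPS}, 2021.
\bibitem{ST} A. Sakata and H. Tanzawa. Privacy-accuracy trade-offs in high-dimensional LASSO under perturbation mechanisms. arXiv:2603.26227, 2026.
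\bibitem{TS} H. Tanzawa and A. Sakata. Stabilizing private LASSO under heterogeneous covariates via anisotropic objective perturbation. arXiv:2605.01492, 2026.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{Tian} X. Tian Harris, S. Panigrahi, J. Markovic, N. Bi and J. Taylor. Selective sampling after solving a convex problem. arXiv:1609.05609, 2016.
\bibitem{TT} R.~J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. \emph{Ann. Statist.} 40, 2012.
\bibitem{WLF} Y.-X. Wang, J. Lei and S.~E. Fienberg. On-average KL-privacy and its equivalence to generalization for max-entropy mechanisms. \emph{Privacy in Statistical Databases}, 2016.
\bibitem{Yeom} S. Yeom, I. Giacomelli, M. Fredrikson and S. Jha. Privacy risk in machine learning: analyzing the connection to overfitting. \emph{IEEE CSF}, 2018.
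\end{thebibliography}

\end{document}
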